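# TOP-k AMBIGUITY AT EVERY RANK: EXACT LIMITS FOR PER-CLASS REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that forwards $k$ candidate labels to a second stage is useful only if the true label is usually among them. How far can this top-$k$ coverage vary once top-1 accuracy and every per-class score distribution are fixed? For posterior scores, recent work found the largest gap $E_k$ at $k=2,3$ and bounded it at larger ranks.

We determine $E_k$ for every $k$. The answer is a rational function of $k$ on each of the ranges $2\le k\le3$, $4\le k\le17$ and $k\ge18$. For example, $E_4=144/617$. Neither previous bound is sharp for any $k\ge4$. More generally, we find the exact gap when the report contains the top-1 through top-$j$ accuracies, for every $j<k$. It equals $(k-j)/(4k-3j)$ whenever $k\le2j$. One explicit dual certificate and one six-row construction prove all cases.

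We also determine the gap for each class count $N>k$, up to a factor $1-O(\sqrt{j/k})$. In particular, $2k$ classes suffice to approach the limiting gap of $1/4$, and asymptotically this many are necessary.

## 1 INTRODUCTION

Suppose a team receives a classifier and must decide how many of its candidate labels to send to a human reviewer. The accompanying report gives top-1 accuracy and a full score distribution for each class. It does not say which scores occurred together on the same example. Two populations can therefore produce the same report while their shortlists contain the true label at different rates.

Anonymous (2026) formalized this problem for posterior scores. Writing $E_k$ for the supremum of the top-$k$ coverage gap between two such populations, their main theorem gives

$$E_2=\frac15,\qquad E_3=\frac{17}{76},\qquad \frac14-\frac1{2(k^2+4k-2)}\le E_k\le\frac14. \tag{1}$$

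The lower bound is exact at both solved ranks, which suggests that it might always be exact. We show that it fails to be exact at every other rank, and we find the true value.

**Exact limits at every rank.** Theorem 4.1 gives $E_k$ in closed form. The extremal family behind (1) uses a row that is uniform on $2k$ labels. Ours adds a row uniform on $2k+1$ labels when $4\le k\le17$, and on $2k+2$ labels when $k\ge18$. A single potential supplies the matching upper bound.

**Reports with several accuracies.** Many evaluations also list top-5 accuracy. The same theorem gives the exact gap at rank $k$ for any report whose highest listed rank is $j<k$. When all accuracies through rank $k-1$ are known, the gap is $1/(k+3)$. The earlier lower bound for this case was $1/(5(k-1))$.

**How many classes are needed.** The family behind (1) approaches $1/4$ only when $N/k\to\infty$. Theorem 4.2 shows that $N=2k$ is enough and identifies the limiting gap below that threshold.

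## 2 RELATED WORK

**Coverage from per-class reports.** The closest work is Anonymous (2026), from which we take the problem and several tools. These are the bound by the range of a residual (their Proposition B.2), cyclic averaging, five of our six row types (their Section E.3), and the description of vertices by blocks of equal coordinates (their Proposition F.2). They design separate potentials at ranks two and three, and check the latter by enumerating 87 vertices. That potential already begins with a parabola and ends with a ray through the origin, which guided our choice.

Our potential replaces the parabola by its chords between the points $1/n$. Together with the sixth row type, this closes the gap in (1). Our verification covers all ranks at once and uses no enumeration. The bound $1/(5(k-1))$ above is their Proposition F.3, where it is shown to be sharp within a restricted family.

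**Order statistics with given marginals.** Rychlik (1993) bounds expected linear combinations of order statistics of dependent variables with a common marginal. Lin, Sun & Wang (2026) study sharp bounds for a single order statistic with arbitrary marginals. These problems allow all couplings. Posterior coordinates must sum to one, so they form a joint mix in the sense of Wang & Wang (2016). We also fix lower-rank accuracies and maximize over the marginals themselves.

**Duality and threshold representations.** Separable certificates come from marginal duality (Kellerer, 1984; Zaev, 2015). We use only the elementary direction, which integrates a pointwise inequality. Our fixed-$N$ certificate rescales the hinge function in the threshold formula of Ogryczak & Tamir (2003). That formula also underlies the upper bound in (1).

## 3 REPORTS, DEPTH, AND AMBIGUITY

Let $\Delta_N$ be the simplex of probability vectors on $N$ labels. We call its elements *rows*. A *posterior law* is a Borel probability measure $\mu$ on $\Delta_N$. It describes the experiment in which $Q\sim\mu$ is observed and the label is drawn from $Q$. With $F_k(q)$ denoting the sum of the $k$ largest entries of $q$, the top-$k$ coverage is

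$$R_k(\mu)=\mathbb E_\mu F_k(Q).$$

**Report depth.** The *depth-$j$ report* of $\mu$ consists of $N$, the marginals $\xi_i=\mathrm{Law}_\mu(Q_i)$ for $i\le N$, and the accuracies $R_1(\mu),\dots,R_j(\mu)$. For $1\le j<k<N$, define

$$E_{k,j}(N)=\sup|R_k(\mu)-R_k(\mu')|,\qquad E_{k,j}=\sup_{N>k}E_{k,j}(N),$$

where the first supremum is over laws on $\Delta_N$ with the same depth-$j$ report. Thus $E_k=E_{k,1}$.

**Building matched pairs.** We write $x^{[m]}$ for $m$ copies of $x$ and $[q]$ for the point mass at $q$. Rows are padded with zeros to a common length. A row is *flat* if its $j$ largest entries are equal. The *inventory* of a finite combination $\sum_r\lambda_r[q^r]$ records, for each value, its number of occurrences weighted by the $\lambda_r$.

**Lemma 3.1 (Matched pairs).** *Let $H$ and $L$ be finite nonnegative combinations of flat rows in $\Delta_N$. Suppose they have the same total weight $M>0$, the same inventory, and the same integral of $F_1$. Then two finitely supported laws with uniform prior share a depth-$j$ report and have top-$k$ gap $M^{-1}\int F_k\,d(H-L)$.*

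*Proof.* Divide by $M$ and average over the $N$ cyclic shifts of the coordinates. Every marginal of either law becomes the common inventory divided by $MN$, so both priors are uniform. Shifts preserve each $F_i$. On flat rows $F_i=iF_1$ for $i\le j$, so the first $j$ accuracies agree. □

## 4 EXACT INFORMATION LIMITS AND THEIR CERTIFICATES

Fix $1\le j<k$. On the finite set

$$\mathcal I=\{(p,n)\in\mathbb Z^2:\ j<p\le k,\ \ 2k\le n\le3k\},$$

define

$$g=\frac{(k-p)(n-k)}{n^2},\qquad w=4k\left[\Big(\frac1j-\frac1p\Big)\Big(1-\frac{k-p}n\Big)+\frac{k-p}{n^2}\right],\qquad \varepsilon(p,n)=\frac{\frac14-g}{1+w}. \tag{2}$$

Let $\varepsilon_*=\min_{\mathcal I}\varepsilon$, and call a minimizing pair *optimal*.

**Theorem 4.1 (Exact ambiguity).**

***(i) Every rank and depth.*** *For all $1\le j<k$,*

$$E_{k,j}=\frac14-\varepsilon_*.$$

***(ii) Top-1 reports.*** *For all $k\ge2$,*

$$\boxed{E_k=\frac14-\begin{cases}\dfrac1{2(k^2+4k-2)},&k=2,3,\\[2.5ex] \dfrac{8k+9}{4(4k^3+22k^2+2k+1)},&4\le k\le17,\\[2.5ex] \dfrac{2k+5}{4(k^3+7k^2+4k+1)},&k\ge18.\end{cases}} \tag{3}$$

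*Both inequalities in (1) are strict for every $k\ge4$.*

***(iii) Deeper reports.*** *If $j<k\le2j$, then*

$$E_{k,j}=\frac{k-j}{4k-3j}. \tag{4}$$

*If $k\ge2j$ and $K=(k/j)^2+4k/j-2$, then*

$$\frac{1-3j/k}{2K}\le\frac14-E_{k,j}\le\frac1{2K}. \tag{5}$$

The upper bound in (i) uses only $R_j$ and $\sum_i\xi_i$. The lower bound matches all marginals and all of $R_1,\dots,R_j$. Hence the constant is unchanged if any accuracies below rank $j$ are omitted from the report.

**One certificate for all ranks.** Set

$$c=\frac14-\varepsilon_*,\qquad \beta=\frac{4k\varepsilon_*}{j},\qquad C=k-\beta j=4kc.$$

Define $\psi$ on $[0,1/(2k)]$ by $\psi(0)=0$, by $\psi(1/n)=C/n^2$ for integers $n\ge2k$, and by linear interpolation between consecutive points $1/n$. For $t\ge1/(2k)$, let $\psi(t)=4ct-c/k$, the tangent to $Ct^2$ at $1/(2k)$. Our potential and residual are

$$\phi(t)=\min\{\psi(t),(1-\beta)t\},\qquad h(q)=F_k(q)-\beta F_j(q)-\sum_i\phi(q_i). \tag{6}$$

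Appendix A proves that $0\le h\le c$ in every dimension. Integration gives

$$J\le R_k\le J+c,\qquad J=\beta R_j+\sum_i\int\phi\,d\xi_i. \tag{7}$$

Since the report determines $J$, we obtain $E_{k,j}\le c$.

**A matching six-row family.** Appendix B combines two exchanges of coordinates, each preserving the inventory. The first creates a coverage gap near $1/4$ but raises top-1 accuracy. The second creates a gap near $g$ and lowers top-1 accuracy. The two accuracy changes cancel at a ratio tending to $w:1$. The resulting gap tends to $(g+w/4)/(1+w)$, which equals $c$ at an optimal pair. Appendix C evaluates the minimum to obtain (3)–(5).

**A prescribed number of classes.** The preceding family lets $N$ grow with $k$ fixed. A different construction handles each $N$ directly.

**Theorem 4.2 (Ambiguity at each class count).** *Let $1\le j<k<N$ and $\theta=\max\{k/N,1/2\}$. Then*

$$\Big(1-24\sqrt{j/k}\Big)\,\theta(1-\theta)\le E_{k,j}(N)\le\theta(1-\theta).$$

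*In particular, if $k\to\infty$ and $j=o(k)$, then $E_{k,j}(N)\to1/4$ if and only if $\liminf N/k\ge2$.*

The proof is in Appendix D. The lower bound is informative only for large $k/j$, and we have not optimized its constant.

### 4.1 FROM THE CERTIFICATE TO SHORTLIST DECISIONS

For a coverage target $\tau$, inequality (7) guarantees that $k$ candidates suffice when $J\ge\tau$. It rules them out when $J+c<\tau$. It also gives an optimal point estimate, extending the rank-two result of Anonymous (2026, Theorem B.5) by the same two-point argument.

**Corollary 4.3 (Minimax error).** *Among possibly randomized estimators of $R_k$ from a depth-$j$ report, the least worst-case expected absolute error, over all dimensions and posterior laws, is $E_{k,j}/2$. The estimator $J+c/2$ attains it.*

*Proof.* The upper bound follows from (7). An estimator has the same distribution under two laws with the same report. By the triangle inequality, its expected error under one of them is at least half their coverage gap. Theorem 4.1 supplies gaps tending to $c$. □

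## 5 WHAT THE CONSTANTS SAY ABOUT COMMON REPORTS

**Top-1 reports.** Table 1 compares (3) with (1). The earlier lower bound is numerically close to the truth, so most of the remaining interval is removed by the new upper certificate.

Table 1: **Exact top-$k$ ambiguity given top-1 accuracy.** The previous upper bound is $1/4$ in every row.

| $k$ | Previous lower bound | Exact $E_k$ |
|---|---|---|
| 4 | $7/30\approx0.233333$ | $144/617\approx0.233387$ |
| 5 | $41/172\approx0.238372$ | $253/1061\approx0.238454$ |
| 10 | $17/69\approx0.246377$ | $1533/6221\approx0.246423$ |
| 18 | $49/197\approx0.248731$ | $2033/8173\approx0.248746$ |

**Adding top-5 accuracy.** By (4), the gaps at ranks $6,7,8,9,10$ become $1/9,\ 2/13,\ 3/17,\ 4/21,\ 1/5$. More generally, a gap of $1/5$ remains at twice the highest reported rank. For larger ratios, (5) gives

$$E_{k,j}=\frac14-\frac{j^2}{2k^2}+O\!\left(\frac{j^3}{k^3}\right).$$

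In the worst case, a reported accuracy therefore says little about much longer shortlists.

## 6 CONCLUSION

We have determined the dimension-uniform ambiguity of top-$k$ coverage for every rank and every smaller report depth. We have also found its leading behavior at each class count when $j=o(k)$. These results concern posterior scores, and we claim no upper bound for uncalibrated classifiers. Exact values at general fixed $N$, and for reports listing accuracies on both sides of $k$, are not settled here.

## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. They use no computer enumeration and do not depend on the results in (1).

## REFERENCES

Anonymous. From per-class summaries to top-k decisions: Sharp information limits. Submission to ICLR 2027, 2026.

Hans G. Kellerer. Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 67(4):399–432, 1984.

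Liyuan Lin, Liulei Sun, and Ruodu Wang. Optimal transport and risk measurement for order statistics. arXiv:2611.39372, 2026.

Włodzimierz Ogryczak and Arie Tamir. Minimizing the sum of the k largest functions in linear time. *Information Processing Letters*, 85(3):117–122, 2003.

Tomasz Rychlik. Bounds for expectation of L-estimates for dependent samples. *Statistics*, 24(1):1–7, 1993.

Bin Wang and Ruodu Wang. Joint mixability. *Mathematics of Operations Research*, 41(3):808–826, 2016.

Danila Zaev. On the Monge–Kantorovich problem with additional linear constraints. *Mathematical Notes*, 98:725–741, 2015.

## APPENDIX NAVIGATION

| Claim | Proof |
|---|---|
| Theorem 4.1(i), upper bound | Appendix A |
| Theorem 4.1(i), lower bound | Appendix B |
| Theorem 4.1(ii) and (iii) | Appendix C |
| Theorem 4.2 | Appendix D |

## A PROOF OF THE ALL-RANK CERTIFICATE

### A.1 PARAMETERS AND POTENTIAL

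Put $\sigma=j/k$ and $\delta=\beta(1-\sigma)$, and note that $4c=1-\beta\sigma$. For integers $j<p\le k$ and $n\ge2k$, let

$$\gamma_p=\beta(1-j/p),\qquad f_p(t)=(1-\gamma_p)t-Ct^2,\qquad \Psi(p,n)=\gamma_p+(k-p)f_p(1/n).$$

**Lemma A.1 (Parameter inequalities).** *We have $0<\delta\le c<1/4$ and $1-\beta=4c-\delta>0$. Moreover, $\Psi(p,n)\le c$ for all $j<p\le k$ and $n\ge2k$. On $\mathcal I$, equality holds exactly at the optimal pairs.*

*Proof.* Since $g<k(n-k)/n^2\le1/4$ and $w>0$, we have $\varepsilon_*>0$. Thus $\beta,\delta>0$ and $c<1/4$. Substituting $C=k-\beta j$ gives

$$\Psi(p,n)=g+\frac{\beta j}{4k}w=g+\varepsilon_*w.$$

Hence, on $\mathcal I$,

$$c-\Psi(p,n)=(1+w)\big(\varepsilon(p,n)-\varepsilon_*\big)\ge0,$$

with equality exactly at optimal pairs. Taking $p=k$ gives $\delta\le c$. The identity $1-\beta=4c-\delta$ follows from $4c=1-\beta\sigma$.

Finally, $0<C<k$ and $\gamma_p\le\delta<1/4$. The parabola $f_p$ therefore increases up to $(1-\gamma_p)/(2C)>1/(3k)$. So $\Psi(p,n)\le\Psi(p,3k)\le c$ for $n>3k$. □

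Set $t_*=c/(k\delta)$. By Lemma A.1, $t_*\ge1/k$.

**Lemma A.2 (Potential inequalities).** *The function $\psi$ is continuous, nonnegative and convex. We have $\phi=\psi$ on $[0,t_*]$ and $\phi(t)=(1-\beta)t$ for $t\ge t_*$. For all $t\ge0$ and integers $n\ge1$,*

$$t-\psi(t)\le\beta\sigma t+c/k, \tag{8}$$

$$\psi(1/n)\le C/n^2,\qquad \psi(t)\le(C+c)t^2, \tag{9}$$

$$Ct_*-(1-\beta)\ge c. \tag{10}$$

*Proof.* The graph of $\psi$ consists of consecutive chords of $Ct^2$, followed by the tangent at their last endpoint. This gives continuity, nonnegativity and convexity. By convexity, $\psi(t)\ge4ct-c/k$ everywhere, which is (8).

For $t\ge1/(2k)$ we have $\psi(t)-(1-\beta)t=\delta(t-t_*)$. The left side is convex on $[0,\infty)$ and vanishes at $0$ and $t_*$. This gives the description of $\phi$.

On the tangent branch, $\psi(t)\le Ct^2$. Together with the interpolation values, this proves the first part of (9). On a chord with endpoints $x=1/n$ and $y=1/(n+1)$, where $n\ge2k$, the arithmetic–geometric mean inequality gives

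$$\psi(t)=C\big((x+y)t-xy\big)\le C\frac{(x+y)^2}{4xy}t^2=C\Big(1+\frac1{4n(n+1)}\Big)t^2.$$

Since $C/(4n(n+1))\le C/(4k)=c$, the second part follows. Finally, $0<\delta\le c$ gives

$$Ct_*-(1-\beta)=\frac{4c^2}\delta-4c+\delta=\frac{(2c-\delta)^2}\delta\ge c.\qquad\square$$

We now prove $0\le h(q)\le c$ whenever $N>k$, $q_1\ge\dots\ge q_N\ge0$ and $\sum_iq_i\le1$.

### A.2 UPPER RESIDUAL BOUND

Let $p$ count the entries exceeding $t_*$. Since $t_*\ge1/k$, we have $0\le p<k$. Put

$$S=\sum_{i\le p}q_i,\qquad T=\sum_{p<i\le k}q_i,\qquad\text{so that}\qquad T\le1-S\le\frac{k-p}k.$$

Discarding the nonnegative terms $\phi(q_i)$ with $i>k$ gives

$$h(q)\le\beta\big(S-F_j(q)\big)+\sum_{p<i\le k}\big(q_i-\psi(q_i)\big). \tag{11}$$

*Case 1: $p\le j$.* The ordering gives $F_j\ge S+\frac{j-p}{k-p}T$. By (8) and (11),

$$h\le\frac{(k-p)c}k+\beta\Big(\sigma-\frac{j-p}{k-p}\Big)T=\frac{(k-p)c}k+\frac{p\delta}{k-p}T\le\frac{(k-p)c+p\delta}k\le c.$$

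In the remaining cases $p>j$, so $F_j\ge(j/p)S$. Using $S\le1-T$ in (11), we get

$$h\le\gamma_p+\sum_{p<i\le k}\big((1-\gamma_p)q_i-\psi(q_i)\big). \tag{12}$$

*Case 2: $p>j$ and $\gamma_p\le\beta\sigma$.* Direct expansion gives

$$\gamma_p+(\beta\sigma-\gamma_p)\frac{k-p}k=\frac{p\delta}k. \tag{13}$$

By (8), (12) and (13),

$$h\le\gamma_p+(\beta\sigma-\gamma_p)T+\frac{(k-p)c}k\le\frac{p\delta+(k-p)c}k\le c.$$

*Case 3: $p>j$ and $\gamma_p>\beta\sigma$.* The continuous function $(1-\gamma_p)t-\psi(t)$ decreases for $t\ge1/(2k)$. It is affine between consecutive points $1/n$ with $n\ge2k$, where its values are $f_p(1/n)$. Its supremum is therefore $\sup_{n\ge2k}f_p(1/n)$. Now (12) and Lemma A.1 give $h\le\sup_{n\ge2k}\Psi(p,n)\le c$.

### A.3 LOWER RESIDUAL BOUND

**Reduction to vertices.** Replace each $q_i$ by $\min\{q_i,t_*\}$. This preserves the ordering and affects only indices below $k$. Above $t_*$, the contribution of $q_i$ to $h$ has slope $0$ if $i\le j$ and slope $\beta$ if $j<i\le k$. So the replacement does not increase $h$, and it suffices to work on the polytope

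$$\mathcal Q=\Big\{t_*\ge q_1\ge\dots\ge q_N\ge0,\ \ \sum_iq_i\le1\Big\}.$$

On $\mathcal Q$, both $F_k$ and $F_j$ are linear and $\phi=\psi$ is convex. Thus $h$ is concave and attains its minimum at a vertex.

A vertex has at most one distinct entry value in $(0,t_*)$. Otherwise, a small amount of mass could be moved in either direction between two blocks of equal entries. If such a value occurs, the total mass must be one, since otherwise that block could be raised or lowered alone. Every vertex therefore has the form

$$q=(t_*^{[p]},x^{[n]},0,\dots,0),$$

where either $n=0$, or $0<x<t_*$ and $pt_*+nx=1$.

**Evaluation at vertices.** If $p+n\le k$, then

$$h(q)\ge\sum_i\big((1-\beta)q_i-\phi(q_i)\big)\ge0.$$

Suppose $p+n>k$. Since $t_*\ge1/k$, this forces $n\ge1$ and $p<k$. The form $F_k-\beta F_j$ gives the first $k$ coordinates weights that are at least $1-\beta$ and sum to $C$. Its value is thus at least $Cx+p(1-\beta)(t_*-x)$. Subtracting the potential,

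$$h(q)\ge\big(C-p(1-\beta)\big)x-n\psi(x).$$

If $p=0$, then $x=1/n$, and the right side is nonnegative by (9). If $p\ge1$, then (9) and $nx=1-pt_*\le1$ give

$$n\psi(x)\le\big(C(1-pt_*)+c\big)x.$$

By (10),

$$h(q)\ge x\Big[p\big(Ct_*-(1-\beta)\big)-c\Big]\ge0.$$

This proves $0\le h\le c$, and hence (7) and $E_{k,j}\le c$. □

## B THE SIX-ROW SHARP FAMILY

Fix an optimal pair $(p,n)$, with $g$ and $w$ as in (2). Let $D$ be a large multiple of $2pn$, and put

$$z=\frac1n,\qquad a=\frac{1-(k-p)z}p,\qquad b=\frac1{2k},\qquad d=\frac1D.$$

Then $a\ge1/k>b\ge z>d$. Also $ja<1$, and $Da$ is an integer. The following are flat rows in $\Delta_D$:

$$\begin{aligned}U&=(a^{[p]},z^{[k-p]}),& V&=(b^{[k]},d^{[D/2]}),& W&=(a^{[j]},d^{[D(1-ja)]}),\\ X&=(b^{[2k]}),& Y&=(z^{[n]}),& Z&=(d^{[D]}).\end{aligned}$$

Define

$$v=\frac{2\big[(p/j-1)(a-d)+(k-p)z(z-d)\big]}{b-d}>0,\qquad \zeta=1+\frac v2-\frac pj-(k-p)z,$$

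and

$$H=[U]+v[V],\qquad L=\frac pj[W]+\frac v2[X]+(k-p)z[Y]+\zeta[Z].$$

Both have total weight $1+v$. As $D\to\infty$,

$$v\to4k\big[(p/j-1)a+(k-p)z^2\big]=w.$$

**Nonnegative weights.** Only $\zeta$ needs checking. Its limit is

$$(p/j-1)(2ka-1)-(k-p)z(1-2kz). \tag{14}$$

The first product is at least $p/j-1>0$. The second vanishes if $p=k$ or $n=2k$. Otherwise, Lemma A.1 gives $\Psi(p,n)=c\ge\Psi(p,2k)$, so $f_p(z)\ge f_p(b)$. Dividing by $b-z>0$ yields

$$1-\gamma_p\le C(b+z)\le\tfrac12+kz.$$

Thus $1-2kz\le2\gamma_p$. Since $(k-p)z\le1/2$ and $\beta<1$, the second product in (14) is at most

$$\gamma_p<1-j/p<p/j-1.$$

Hence $\zeta>0$ for all large $D$.

**Equal inventories.** On each side, the entries written as $a$, $z$ and $b$ have weighted counts $p$, $k-p$ and $kv$. The last two counts are merged if $z=b$. Every row sums to one and the total weights agree, so the counts of $d$ agree too. Every row has length $D$, so the counts of zero also agree.

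**Equal top-1 accuracy.** Because the total weights agree, we may subtract $d$ from $F_1$. This gives

$$\int F_1\,d(H-L)=\Big(1-\frac pj\Big)(a-d)+\frac v2(b-d)-(k-p)z(z-d),$$

which vanishes by the choice of $v$.

**The coverage gap.** For large $D$, the values of $F_k$ on $U,V,W,X,Y,Z$ are

$$1,\qquad\tfrac12,\qquad ja+(k-j)d,\qquad\tfrac12,\qquad kz,\qquad kd.$$

Using $1-pa=(k-p)z$, the gap supplied by Lemma 3.1 tends to

$$\frac{1-pa-k(k-p)z^2+w/4}{1+w}=\frac{g+w/4}{1+w}=\frac14-\varepsilon_*.$$

Together with Appendix A, this proves Theorem 4.1(i). □

## C EVALUATING THE MINIMUM

### C.1 RANKS UP TO TWICE THE DEPTH

Suppose $k\le2j$, and let $(p,n)$ be optimal. Then $\gamma_p\le\delta\le\beta\sigma$. The tangent inequality $Ct^2\ge4ct-c/k$ and the bound $1/n\le1/k$ give

$$f_p(1/n)\le\frac{\beta\sigma-\gamma_p}k+\frac ck.$$

By (13),

$$c=\Psi(p,n)\le\frac{p\delta+(k-p)c}k.$$

Hence $c\le\delta$, so $c=\delta=\Psi(k,2k)$. By Lemma A.1, the pair $(k,2k)$ is optimal. There $g=0$ and $w=4(k-j)/j$, so

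$$E_{k,j}=\frac{w}{4(1+w)}=\frac{k-j}{4k-3j}.$$

This proves (4).

### C.2 A COMPARISON IDENTITY

Suppose $k\ge2j$. For $(p,n)\in\mathcal I$, write

$$\kappa=\frac kj,\qquad \rho=\frac pj,\qquad A=1-\frac1\rho,\qquad u=1-\frac\rho\kappa,\qquad x=1-\frac{2k}n.$$

Then $A,u,x\in[0,1)$ and $K=\kappa^2+4\kappa-2$. In these variables,

$$g=\frac{u(1-x^2)}4,\qquad w=2\kappa A(2-u+ux)+u(1-x)^2.$$

Expanding $2K(\frac14-g)-(1+w)$ in powers of $x$ gives

$$(1+w)(2K\varepsilon-1)=\frac{\kappa(\rho-2)^2}{2\rho}+u\left[\frac{\kappa^2+4\kappa-4}2x^2-2\kappa Ax+2x\right].$$

In particular $\varepsilon(2j,2k)=1/(2K)$, which is the upper bound in (5).

The bracket is at least $\kappa^2x^2/2-2\kappa Ax\ge-2A^2$. Also $u\le\kappa/(4\rho)$, because $u(1-u)\le1/4$. Therefore

$$(1+w)(2K\varepsilon-1)\ge\frac{\kappa(\rho-2)^2}{2\rho}-2uA^2\ge\frac\kappa{2\rho}\big[(\rho-2)^2-A^2\big]. \tag{15}$$

If $\rho\le3/2$ or $\rho\ge3$, the right side is positive, so the pair is not optimal. An optimal pair thus has $A\ge1/3$, and hence $w\ge2\kappa/3$. The middle expression in (15) is at least $-2$, so $2K\varepsilon_*-1\ge-3/\kappa$. This completes (5) and Theorem 4.1(iii).

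### C.3 TOP-1 REPORTS

Let $j=1$. The case $k=2$ follows from (4), so assume $k\ge3$. Now $\rho=p$ is an integer, and (15) forces every optimal pair to have $p=2$. By Lemma A.1, its second entry maximizes $f_2(1/n)$ over $2k\le n\le3k$.

We have $\beta=4k\varepsilon_*\le2k/K\le2/k$, so $(k-1)\beta\le2$. This is equivalent to

$$\frac{1-\beta/2}{2(k-\beta)}\ge\frac1{2k+2}.$$

The left side is the point where $f_2$ is largest. Thus $f_2(1/n)$ strictly decreases for $n\ge2k+2$, and only three values of $n$ remain. Put $e_s=4\varepsilon(2,2k+s)$. From (2),

$$4\varepsilon(2,n)=\frac{n^2-4(k-2)(n-k)}{n^2+2kn(n-k+2)+4k(k-2)},$$

so

$$e_0=\frac2{k^2+4k-2},\qquad e_1=\frac{8k+9}{4k^3+22k^2+2k+1},\qquad e_2=\frac{2k+5}{k^3+7k^2+4k+1}.$$

After multiplication by the positive denominators, the differences $e_0-e_1$ and $e_1-e_2$ become, respectively,

$$(k-2)(3k-10)\qquad\text{and}\qquad(k-2)(k^2-17k-2).$$

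The minimum is therefore $e_0$ at $k=3$, $e_1$ for $4\le k\le17$, and $e_2$ for $k\ge18$. This proves (3). For $k\ge4$ we have $0<4\varepsilon_*\le e_1<e_0$, so both bounds in (1) are strict. □

## D A PRESCRIBED NUMBER OF CLASSES

### D.1 UPPER BOUND

For $N\ge2k$, the bound $1/4$ follows from Theorem 4.1. Suppose $k<N<2k$, so that $\theta=k/N>1/2$. On $\Delta_N$, define

$$\tilde h(q)=F_k(q)-\theta-(1-\theta)\sum_i(q_i-1/N)_+.$$

The sum is at least $F_k-\theta$, so

$$\tilde h\le\theta(F_k-\theta)\le\theta(1-\theta).$$

On the ordered simplex, $\tilde h$ is concave. The vertices of that simplex are the uniform rows $((1/n)^{[n]})$ for $1\le n\le N$. At these rows,

$$\tilde h=\begin{cases}(1-\theta)n/N,&n\le k,\\ (1-n/N)\big(k/n-(1-\theta)\big),&n>k.\end{cases}$$

Both values are nonnegative, since $k/n\ge\theta>1-\theta$. Thus $0\le\tilde h\le\theta(1-\theta)$. The marginals determine $\mathbb E[F_k-\tilde h]$, which proves the upper bound.

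### D.2 LOWER BOUND

We may assume $24\sqrt{j/k}<1$. Set

$$m=\min\{N,2k\},\qquad r=m-k,\qquad s=\big\lceil\sqrt{r/j}\,\big\rceil,\qquad p=js,\qquad M=\Big\lfloor\frac m{s+1}\Big\rfloor.$$

Then $\theta=k/m$ and

$$j\le p\le j+\sqrt{jr}\le2\sqrt{jk}<k/12. \tag{16}$$

**Creating the gap.** From $(s-1)^2<r/j\le s^2$ we get $r\le ps\le r+2p$. Hence $p(s+1)\le r+3p$. Also $M(s+1)\ge m-s\ge m-p$. It follows that

$$\omega:=1-\frac pM=\frac{M(s+1)-p(s+1)}{M(s+1)}\ge\frac{k-4p}m>0. \tag{17}$$

For $i\in\{0,p,M\}$, consider the flat rows

$$T_i=\frac1m\big((s+1)^{[i]},1^{[m-i(s+1)]}\big).$$

Row $T_i$ has $m-is$ positive entries. Since $Ms\ge ps\ge r$, we have $F_k(T_p)=F_k(T_M)=1$, whereas $F_k(T_0)=\theta$. The inventory of $T_i$ is affine in $i$, so

$$[T_p]\qquad\text{and}\qquad(1-\omega)[T_M]+\omega[T_0]$$

have equal inventories. The first exceeds the second by $\omega(1-\theta)$ in $F_k$, and by $\omega s/m$ in $F_1$.

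**Restoring the reported accuracies.** Let $y=1/(4j)$ and

$$P_0=((2y)^{[2j]}),\qquad P_1=((2y)^{[j]},y^{[2j]}),\qquad P_2=(y^{[4j]}).$$

These rows are flat, and each has $F_k=1$ because $4j\le k$. The combinations $[P_1]$ and $\frac12([P_0]+[P_2])$ have equal inventories. The first exceeds the second by $1/(8j)$ in $F_1$. With $\lambda=8p\omega/m\le8p/k$, the pair

$$H=[T_p]+\frac\lambda2\big([P_0]+[P_2]\big),\qquad L=(1-\omega)[T_M]+\omega[T_0]+\lambda[P_1]$$

therefore satisfies the hypotheses of Lemma 3.1 in $\Delta_N$. By (16) and (17),

$$E_{k,j}(N)\ge\frac{\omega(1-\theta)}{1+\lambda}\ge\theta(1-\theta)\Big(1-\frac{4p}k\Big)\Big(1-\frac{8p}k\Big)\ge\theta(1-\theta)\Big(1-24\sqrt{j/k}\Big).$$

Finally, $\theta(1-\theta)\to1/4$ exactly when $\theta\to1/2$, that is, when $\liminf N/k\ge2$. This proves Theorem 4.2. □
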